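# Winding Separates Recurrence from Pooling in Permutation Invariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation invariant function can be computed by pooling features of its inputs, or by an RNN whose updates commute. We compare the two under uniform approximation. The pooling network may use arbitrary continuous maps, and we count only the scalars it pools, summed over all layers. We show that a fixed invariant RNN with a two-dimensional state, which adds $n$ angles, cannot be approximated with fewer than $n-1$ pooled scalars **at any depth**. This is nearly the largest possible gap, since $n+2$ scalars suffice for every continuous invariant function of $n$ angles. The bound covers sum, max and inducing-point attention pooling, but not full self-attention. It remains linear for Janossy pooling of any fixed arity.

We then determine when such a gap occurs, for invariant RNNs whose continuous updates are injective or affine in a $d$-dimensional state, on compact, connected, locally path-connected input domains. Either the state records a phase that winds around a loop of inputs, and the required pooling width is $\Theta(n)$, or one pooling layer of width $O(d)$ suffices at every length. In particular, on a compact convex domain, every continuous invariant RNN with injective updates is exactly a DeepSets model of width $d$.

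## 1 Introduction

Most architectures for sets obtain permutation invariance from a fixed aggregation operator. The basic example is DeepSets (Zaheer et al., 2017):
$$
F(x_1,\dots,x_n)=\rho\Big(\sum_{i=1}^n\varphi(x_i)\Big). \tag{1}
$$
Other models pool by a maximum (Qi et al., 2017), by attention (Lee et al., 2019), or over tuples of inputs (Murphy et al., 2019). In practice these layers are stacked, so that what is pooled in one layer depends on what was pooled before.

Cohen-Karlik et al. (2020) proposed to learn the aggregation instead. They train an RNN with a regularizer, SIRE, which vanishes when consecutive updates commute. They asked how the different implementations of an invariant function compare. As a first separation, they showed that the parity of $n$ bits takes a constant-size RNN but a DeepSets model with $\Omega(\log n)$ neurons. For parity, however, a single sum retains all the relevant information, and the entire cost is in the decoder. This leaves open whether a small commutative recurrence can retain something that pooling loses, and which recurrences do so.

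Here we study both questions for uniform approximation by continuous networks. The *width* of a pooling network is the total number of scalars it pools. Our results are as follows.

- **A nearly maximal separation (Theorem 1).** Addition of $n$ angles is computed by an invariant RNN of constant size. Pooling over single elements needs width $n-1$, whatever its depth and the size of its encoders and decoder. Width $n+2$ is universal on the same domain.
- **A general obstruction (Theorem 2).** Any invariant RNN whose state records a winding phase needs width $\Omega(n)$. This holds at any depth, even for pooling over $k$-tuples with $k$ fixed.
- **A converse (Theorem 3).** Suppose the updates are injective or affine in the state, and the domain is compact, connected and locally path-connected. Then winding is the only obstruction. Without it, (1) needs width at most $d$ in the injective case and $2d+2$ in the affine case.

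The injective case rests on a structure theorem (Theorem 4): the RNN is a sum in an abelian Lie group of dimension at most $d$. No smoothness is assumed, so ReLU updates are allowed.

Section 2 defines the models. Sections 3, 4 and 5 give the separation, the general obstruction and the converse. Section 6 reviews earlier work, and Section 7 discusses limitations. Two lemmas are proved in the Appendix.

## 2 Formulation

Inputs lie in a compact, connected, locally path-connected metric space $\mathcal X$, such as a cube, a ball or a circle. An RNN consists of a continuous update $f:\mathbb R^d\times\mathcal X\to\mathbb R^d$ and an initial state $s_0$. Its states are $s_t=f(s_{t-1},x_t)$, and we write $S_n(x_1,\dots,x_n)=s_n$. A state is *reachable* if it arises in this way for some $n\ge0$.

**Definition 1.** An RNN is *invariant* if
$$f(f(s,x),x')=f(f(s,x'),x)$$
for all reachable $s$ and all $x,x'\in\mathcal X$. It is *reversible* if every $f(\cdot,x)$ is injective on the reachable states. It is *affine* if $f(s,x)=A(x)s+b(x)$.

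Adjacent swaps generate all permutations, so invariance means that every $S_n$ is symmetric. This is the subset-permutation invariance of Cohen-Karlik et al. (2020). Reversible updates include residual updates $s+r(s,x)$ with $r$ a contraction in $s$. Affine updates include the recurrences of selective state space layers, and $A(x)$ may be singular.

We next define the competing models.

**Definition 2.** A *pooling network* of arity $k$ and depth $L$ computes
$$
c_\ell=\sum_{i_1,\dots,i_k=1}^n\varphi_\ell(x_{i_1},\dots,x_{i_k};c_1,\dots,c_{\ell-1})\in\mathbb R^{m_\ell},\qquad \ell=1,\dots,L, \tag{2}
$$
and outputs $\rho(c_1,\dots,c_L)$. The maps $\varphi_\ell,\rho$ are continuous and may depend on $n$. The *width* is $m=\sum_\ell m_\ell$, and the *summary* of the input is $\tau(x)=(c_1,\dots,c_L)\in\mathbb R^m$.

By the Tietze extension theorem, we may take the maps to be defined for all real vectors $c_\ell$. Arity $k>1$ is stacked Janossy pooling. Arity one covers the following architectures.

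- **Stacked equivariant DeepSets layers.** The hidden vector of element $i$ is a function of $x_i$ and the earlier pooled vectors. The same is true of message passing on a star with the inputs at its leaves.
- **Attention with shared queries.** If a query is learned, or computed from earlier pooled vectors, its output is a ratio of sums. We count both numerator and denominator. This covers Set Transformers built from inducing-point blocks. Unmasked linear attention also has the form (2).
- **Max pooling.** Replacing each maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ and letting $\beta\to\infty$ exhibits the model as a uniform limit of networks (2) of the same width. All our error bounds therefore apply to it.

Full softmax self-attention between the elements, sorting, and positional encodings are not covered.

**Definition 3.** For a continuous invariant $F$ on $\mathcal X^n$, let $W_k(F)$ be the least $m$ such that $F$ is a uniform limit of arity-$k$ pooling networks of width at most $m$. Their depths are unrestricted.

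For any continuous readout $g$ we have $W_k(g\circ S_n)\le W_k(S_n)$. Thus $W_k(S_n)$ is the cost of replacing the recurrence by pooling.

We will often use the following fact. If $F$ and $\tau$ are continuous on a compact space and $\tau(x)$ determines $F(x)$, then $F$ is a continuous function of $\tau$. Indeed, $\tau$ is a quotient map onto its image.

## 3 A Compact RNN That Is Hard for Pooling at Any Depth

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\mathrm i t)$. Our target is
$$
P_n(x_1,\dots,x_n)=e(x_1+\dots+x_n),\qquad x_i\in\mathbb T .
$$
On inputs in $\{0,\frac12\}$ it is parity. The invariant RNN $s_0=1$, $s_t=e(x_t)s_{t-1}$ computes it with a state in $\mathbb C=\mathbb R^2$.

There is also an exact ReLU implementation. Put $\Lambda(t)=1-4\operatorname{dist}(t,\mathbb Z)$, and represent an angle by the point $\psi(t)=(\Lambda(t),\Lambda(t-\frac14))$ of the $\ell_1$ unit circle. Define
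$$
\kappa(s,v)=(1-\|s-v\|_\infty)_+-(1-\|s+v\|_\infty)_+,\qquad
f(s,v)=\big(\kappa(s,(v_1,-v_2)),\ \kappa(s,(v_2,v_1))\big).
$$
The quantities $\|\psi(t)-\psi(t')\|_\infty$ and $4\operatorname{dist}(t-t',\mathbb Z)$ agree for points on equal or adjacent sides of the $\ell_1$ circle. On opposite sides both are at least $1$. Since $\psi(t+\frac12)=-\psi(t)$, this gives $\kappa(\psi(t),\psi(t'))=\Lambda(t-t')$, and hence $f(\psi(t),\psi(t'))=\psi(t+t')$. Starting from $s_0=(1,0)$, the first state coordinate equals $P_n$ whenever $P_n=\pm1$.

**Theorem 1.** *Let $n\ge2$.*

*(a) Consider an arity-one pooling network on $\mathbb T^n$ of any depth and of width $m\le n-2$. Fix any values for the last $n-m-2$ inputs. Then there are $x,y\in\mathbb T^n$, both having these values, such that*
$$\tau(x)=\tau(y),\qquad P_n(x)=1,\qquad P_n(y)=-1 .$$

*(b) Every continuous invariant function on $\mathbb T^n$ is computed exactly by an arity-one network of depth two and width at most $n+2$.*

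*In particular, $n-1\le W_1(\operatorname{Re}P_n)\le W_1(P_n)\le n+2$.*

Below width $n-1$, a pooling network therefore has uniform error at least $1$, which the constant zero also achieves. Moreover, such an error can be reached from every input by changing at most $m+2$ elements.

The difficulty is that later encoders depend on the input through earlier summaries. We cannot handle this by splitting the input and bounding the information that crosses the split, since two real numbers suffice for that. Instead, we adapt the Borsuk–Ulam proof of necklace splitting (Hobby and Rice, 1965), and feed the cut points of the necklace to the network as its input.

*Proof of (a).* Let $N=m+2$, and consider the sphere $\{z\in\mathbb R^N:\sum_j|z_j|=1\}$, of dimension $m+1$. Define
$$
t_j(z)=\theta(z)+\sum_{i<j}|z_i|,\qquad j=1,\dots,N+1 .
$$
Here $\theta(z)\in\mathbb R$ is chosen so that $t_1,\dots,t_N$ and fixed real representatives of the prescribed inputs sum to zero. Note that $t_{N+1}=t_1$ in $\mathbb T$. Let $x(z)$ consist of $t_1,\dots,t_N$ followed by the prescribed inputs. Then $x(z)$ is continuous, $x(-z)=x(z)$, and $P_n(x(z))=1$.

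Write $\tau(x(z))=(c_1,\dots,c_L)$, and collect the encoders used on this input:
$$
\Phi_z(t)=\big(\varphi_\ell(t;c_1,\dots,c_{\ell-1})\big)_{\ell=1}^L\in\mathbb R^m .
$$
This is continuous in $(z,t)$, and $\Phi_{-z}=\Phi_z$. Set $\Delta_j(z)=\Phi_z(t_{j+1})-\Phi_z(t_j)$ and
$$
\Psi(z)=\Big(\sum_{j=1}^N\operatorname{sign}(z_j)\Delta_j(z),\ \sum_{j=1}^Nz_j\Big)\in\mathbb R^{m+1}.
$$
The map $\Psi$ is odd. It is continuous because $\Delta_j$ vanishes when $z_j=0$. By the Borsuk–Ulam theorem it has a zero $z$.

Let $J=\{j:z_j>0\}$. The unsigned sum $\sum_j\Delta_j$ telescopes to zero, so
$$
\sum_{j\in J}\Delta_j(z)=0,\qquad\sum_{j\in J}z_j=\tfrac12 . \tag{3}
$$
Take $x=x(z)$, and obtain $y$ by moving the $j$-th input from $t_j$ to $t_{j+1}$ for every $j\in J$. By (3), $P_n(y)=-1$ and
$$\sum_i\Phi_z(y_i)=\sum_i\Phi_z(x_i)=(c_1,\dots,c_L).$$
If the first $\ell-1$ pooled vectors of $y$ are $c_1,\dots,c_{\ell-1}$, then layer $\ell$ applies the $\ell$-th block of $\Phi_z$ to $y$, and so it pools $c_\ell$. By induction, $\tau(y)=\tau(x)$. ∎

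*Proof of (b).* Put $w_i=e(x_i)$ and $h=\lfloor n/2\rfloor$. The first layer pools the power sums $\sum_iw_i^j$ for $1\le j\le h$. By Newton's identities, these determine the elementary symmetric polynomials $\sigma_0,\dots,\sigma_h$ of the $w_i$. Since $|w_i|=1$, we have $\sigma_{n-j}=\sigma_n\overline{\sigma_j}$. Therefore $\prod_i(w-w_i)=A(w)+\sigma_nB(w)$, where
$$
A(w)=\sum_{j=0}^h(-1)^j\sigma_jw^{n-j},\qquad
B(w)=\sum_{j=0}^{n-h-1}(-1)^{n-j}\overline{\sigma_j}\,w^j .
$$
Both polynomials are known after the first layer, and $B$ is nonzero of degree at most $h$. The second layer pools
$$
v=-\sum_iA(w_i)\overline{B(w_i)}=\sigma_n\sum_i|B(w_i)|^2 .
$$
If $v\ne0$, then $\sigma_n=v/|v|$, so the polynomial $\prod_i(w-w_i)$ is determined. If $v=0$, every $w_i$ is among the at most $h$ roots of $B$. The power sums then determine the multiplicities through a Vandermonde system.

In both cases the summary determines the multiset, and hence every invariant function of it. The width is $2h+2\le n+2$. ∎

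**Remark.** With one layer, the width needed for $P_n$ is exactly $2n$. The first $n$ power sums give the upper bound. If $m\le2n-1$, derive (3) for the fixed encoder with $N=2n+1$ intervals. The intervals in $J$ merge into at most $n$ arcs. Their left endpoints and their right endpoints, padded with common elements, have equal summaries and opposite values of $P_n$. Thus a second layer roughly halves the width, and all further layers together save at most three more coordinates.

## 4 Winding and Pooling of Any Arity

We now isolate the property of angle addition that makes it hard.

**Definition 4.** An invariant RNN *winds* if there are a loop $\gamma:\mathbb T\to\mathcal X$ and a continuous map $\chi$ from $\gamma(\mathbb T)$ to the complex unit circle such that:

1. $\chi\circ\gamma$ has winding number $q\ne0$;
2. for every $n$ and $x\in\gamma(\mathbb T)^n$, the product $\prod_i\chi(x_i)$ is determined by $S_n(x)$.

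**Theorem 2.** *Suppose an invariant RNN winds, with winding number $q$. Let $p$ be a prime not dividing $q$. Then, for all $n$ and $k$,*
$$
W_k(S_n)>\frac{n}{k\,p^{k+1}}-1 .
$$
*For the target $P_n$, every arity-$k$ network of width at most $n/(k2^{k+1})-1$ has uniform error at least $1$.*

For $k>1$, the effects of moving different inputs no longer add, so the proof of Theorem 1 does not apply. We use the following lemma, proved in the Appendix.

**Lemma 1.** *Let $\gamma$ be a loop and $\chi$ a continuous unit-modulus function on its image, with $\chi\circ\gamma$ of winding number $q$. Let $p$ be prime. If a pooling network has arity $k$ and width $m$, and $n\ge kp^{k+1}(m+1)$, then there are $x,y\in\gamma(\mathbb T)^n$ with*
$$
\tau(x)=\tau(y),\qquad \prod_i\chi(x_i)=e(q/p)\prod_i\chi(y_i).
$$

*Proof of Theorem 2.* On $\gamma(\mathbb T)^n$ we can write $\prod_i\chi(x_i)=g(S_n(x))$ with $g:\mathbb R^d\to\mathbb C$ continuous. Suppose $m\le n/(kp^{k+1})-1$. By Lemma 1, every network of width at most $m$ has error at least $\frac12|e(q/p)-1|\ge\sin(\pi/p)$ on $g\circ S_n$. Hence $W_k(S_n)\ge W_k(g\circ S_n)>m$. For $P_n$, take $q=1$ and $p=2$. ∎

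## 5 A Dichotomy for Invariant RNNs

We next show that, for reversible and affine RNNs, nothing other than winding makes pooling expensive.

**Theorem 3.** *Consider an invariant RNN on $\mathcal X$, with state dimension $d$, that is reversible or affine. If it winds, then $W_k(S_n)=\Theta(n)$ for every fixed $k$. If it does not wind, the following hold.*

*(a) In the reversible case, there are one continuous $\varphi:\mathcal X\to\mathbb R^d$ and continuous maps $\rho_n$ such that $S_n(x)=\rho_n(\sum_i\varphi(x_i))$ for all $n$ and $x$.*

*(b) In the affine case, every $S_n$ is a uniform limit of models (1) of width at most $2d+2$.*

In these classes there is no intermediate growth rate. Neither depth nor any fixed arity moves an RNN from one side of the dichotomy to the other. The reversible case relies on the following result.

**Theorem 4.** *For every reversible invariant RNN on $\mathcal X$ with state dimension $d$, there are a group $G=\mathbb R^a\times\mathbb T^b$ with $a+b\le d$ and a continuous $u:\mathcal X\to G$ such that, for all $n$ and $x,y\in\mathcal X^n$,*
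$$
S_n(x)=S_n(y)\iff\sum_iu(x_i)=\sum_iu(y_i). \tag{4}
$$

*Proof of Theorem 3.* The lower bound is Theorem 2. Since $W_k\le W_1$, it suffices to prove the upper bounds for arity one.

*Reversible RNNs.* Take $u$ from Theorem 4. Sum its $a$ real coordinates, and apply Theorem 1(b) to each of its $b$ circle coordinates. This gives $W_1(S_n)\le a+b(n+2)$.

If a circle coordinate of $u$ has nonzero winding number on some loop, then the RNN winds, by (4). Otherwise, the lifting criterion for covering spaces lifts $u$ to a continuous $\varphi:\mathcal X\to\mathbb R^{a+b}$. The sum $\sum_i\varphi(x_i)$ determines $\sum_iu(x_i)$, and hence $S_n(x)$. This proves (a).

*Affine RNNs.* Append a constant coordinate to the state, so that the update becomes $\hat s\mapsto M(x)\hat s$. Let $V$ be the span of the reachable augmented states, so $\dim V\le d+1$. The maps $M(x)$ preserve $V$ and commute on it. Let $\mathcal A$ be the unital real algebra generated by their restrictions to $V$.

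The map $T\mapsto T\hat s_0$ from $\mathcal A$ to $V$ is onto. It is also injective, since $T\hat s_0=0$ implies $TT'\hat s_0=T'T\hat s_0=0$ for all $T'\in\mathcal A$. So $\dim\mathcal A\le d+1$, and computing $S_n(x)$ is equivalent to computing $\prod_iM(x_i)$ in $\mathcal A$. By Newton's identities, the sums $\sum_iM(x_i)^j$ for $1\le j\le n$ determine this product. Hence $W_1(S_n)\le(d+1)n$.

The complexification of $\mathcal A$ is a direct sum of local algebras. In the $j$-th summand, write $M(x)=\lambda_j(x)+N_j(x)$, with $\lambda_j(x)\in\mathbb C$ and $N_j(x)$ nilpotent. Both parts are continuous in $x$, and the state determines $\prod_i\lambda_j(x_i)$. If some $\lambda_j$ avoids zero on a loop and has nonzero winding number there, the RNN winds, with $\chi=\lambda_j/|\lambda_j|$.

Otherwise, each $\lambda_j$ has a continuous argument on the open set $\{\lambda_j\ne0\}$. Given $\varepsilon>0$, restrict this argument to $\{|\lambda_j|\ge\varepsilon\}$ and extend it to a continuous $\theta_j:\mathcal X\to\mathbb R$. Put
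$$
\ell_j=\log\max(|\lambda_j|,\varepsilon)+\mathrm i\theta_j,\qquad
\varphi_j=\ell_j+\log\big(1+\exp(-\ell_j)N_j\big).
$$
The last logarithm is a finite power series. We have $\exp\varphi_j=\exp\ell_j+N_j$ and $|\exp\ell_j-\lambda_j|\le2\varepsilon$.

Let $\varphi=(\varphi_j)_j$, which has at most $2d+2$ real coordinates. By commutativity, $\exp(\sum_i\varphi(x_i))=\prod_i\exp\varphi(x_i)$. For fixed $n$, this converges uniformly to $\prod_iM(x_i)$ as $\varepsilon\to0$. This proves (b). ∎

On a simply connected domain the map $u$ always lifts, which gives the following.

**Corollary 1.** *If $\mathcal X$ is simply connected, for example compact and convex, every reversible invariant RNN with state dimension $d$ is exactly a DeepSets model of width $d$. The same encoder serves all lengths.*

Both assumptions are needed. Complex multiplication is reversible on the circle, which is not simply connected. On the closed unit disc, which is convex, it fails to be reversible only at the input $0$. In both cases Theorem 1 gives width at least $n-1$. By contrast, real multiplication on $[-1,1]$, which also extends parity, has bounded width by the proof of Theorem 3(b).

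### 5.1 From Commuting Updates to a Lie Group

The reachable states need not form a manifold, and an input need not have an inverse. We first build a group algebraically, and then use the finite dimension of the state to control its topology.

Call two multisets equivalent if they have the same size and produce the same state. By invariance, adding the same element to both preserves equivalence. By reversibility, so does removing a common element. The classes therefore form a cancellative commutative monoid, which embeds in an abelian group.

Fix $o\in\mathcal X$, set $u(x)=[x]-[o]$, and let $G$ be the subgroup generated by $u(\mathcal X)$. Then (4) holds. Define
$$
K_n=\{u(x_1)+\dots+u(x_n):x\in\mathcal X^n\}\subseteq G .
$$
Since $u(o)=0$, these sets increase with $n$. By (4), $K_n$ is in bijection with the compact set $S_n(\mathcal X^n)\subset\mathbb R^d$, and we give it that topology.

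The map $\mathcal X^{n+l}\to K_n\times K_l$ is a quotient map, so addition $K_n\times K_l\to K_{n+l}$ is continuous. In particular, the inclusions $K_n\subseteq K_{n+1}$ and the translations $K_n\to K_{n+l}$ are embeddings.

The key step, proved in the Appendix, is that one sufficiently long sequence can absorb the removal of any input.

**Lemma 2.** *There are $Q\ge1$ and $w\in K_Q$ such that $w-K_1\subseteq K_Q$.*

We also use a theorem of Gleason and Palais (1957): *a Hausdorff, locally arcwise connected topological group whose compact metrizable subspaces have bounded dimension is a Lie group.*

*Proof of Theorem 4.* For $j\ge1$, let $L_j=K_{2jQ}-jw$, with the topology carried over from $K_{2jQ}$. Addition maps $L_i\times L_j$ continuously onto $L_{i+j}$. The set $L_1$ contains $K_1$, and hence $0$. By Lemma 2 it also contains $-K_1$.

It follows that $L_1\subseteq L_2\subseteq\cdots$ are embeddings of compact Hausdorff spaces, with union $G$. Also, each $-L_j$ lies in some $L_{j'}$. Negation $L_j\to L_{j'}$ is continuous, since its graph is the closed set on which addition gives $0$.

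Give $G$ the direct limit topology. For an increasing sequence of compact Hausdorff spaces, it is standard that:

- the limit is Hausdorff;
- every compact subset lies in some $L_j$;
- $G\times G$ is the direct limit of the spaces $L_j\times L_j$.

Thus $G$ is a topological group, $u$ is continuous, and every compact subset of $G$ embeds in $\mathbb R^d$.

The group $G$ is connected, as an increasing union of connected sets. It is a quotient of the disjoint union of the spaces $\mathcal X^{2jQ}$, so it is locally path-connected. Being Hausdorff, it is locally arcwise connected. By the Gleason–Palais theorem, $G$ is a Lie group.

A connected abelian Lie group has the form $\mathbb R^a\times\mathbb T^b$. A compact neighborhood of $0$ embeds in $\mathbb R^d$, so $a+b\le d$. ∎

## 6 Related Work

The closest work is Cohen-Karlik et al. (2020), from which we take the notion of invariance and the comparison with DeepSets. Their logarithmic bound concerns the size of a ReLU decoder on Boolean inputs. Ours concerns continuous inputs and holds for every decoder. Ong and Veličković (2022) extended recurrent aggregation to graph networks, and related exact simulation by a fixed aggregator to monoid homomorphisms. DeBenedetto and Chiang (2020) used products of complex numbers to represent multisets.

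Several works bound the width that one pooling layer needs to be universal. Wagstaff et al. (2022) showed that width $n$ is necessary for scalar inputs. For inputs in $\mathbb R^D$, Syed et al. (2026) obtained $D(n-1)$ for DeepSets and order $(Dn)^{1/k}$ for fixed arity $k$. Both use the Borsuk–Ulam theorem, with targets built for the proof. Zweig and Bruna (2022) separated DeepSets from pairwise pooling for analytic activations.

For stacked layers, Bhattacharyya (2026) proved nearly linear parameter bounds with noisy sums, using two-party communication complexity. Our sums are exact, and our target is easy for two parties, since partial results merge by one multiplication.

Our lower bounds build on necklace splitting (Hobby and Rice, 1965; Alon, 1987), where the measures to be split are fixed. Here they depend on the cut points, and for $k>1$ the constraints are nonlinear. Lemma 1 also uses the familiar fact that any $k$ coordinates of a uniform vector in $\mathbb Z_p^{k+1}$ are independent of its coordinate sum.

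Theorem 4 is in the tradition of Aczél (1948), who showed that continuous cancellative associative operations on an interval are conjugate to addition. Brown and Houston (1987) studied cancellative semigroups on manifolds, and Abe et al. (2021) designed networks for smooth abelian group operations. We assume neither a manifold of states nor smoothness. Lemma 2 adapts the classical stability of top-dimensional cohomology classes under small deformations; see Lawson and Madison (1970) for related arguments.

## 7 Discussion

We have shown that a constant-size commutative recurrence can be essentially as hard for pooling as any invariant function on its domain, regardless of depth. For reversible and affine RNNs, we have also determined exactly when the required width grows with $n$. In the reversible case, Theorem 4 identifies the missing operation: ordinary sums and sums of angles, with $d$ channels in total, reproduce the RNN exactly.

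The lower bounds concern uniform error, and this restriction is necessary. For any fixed distribution on $\mathbb T^n$, some short arc is unlikely to contain an input. An encoder that returns the angle outside this arc computes $P_n$ with high probability at width one. Theorem 1 shows that every narrow pooling network has such a failure set, within $m+2$ changes of every input.

Three questions remain open here. We do not know whether the exponential dependence on $k$ in Theorem 2 is necessary. We do not classify updates that are both nonlinear and non-injective, although Theorem 2 applies to them. Finally, our results concern exact invariance and representation, and do not say which RNN regularized training will find.

## 8 Broader Impact

This work is theoretical. It suggests that worst-case testing is useful when pooling networks aggregate periodic quantities such as phases or headings.

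## Appendix A: Missing Proofs

### Proof of Lemma 1

We use the following Borsuk–Ulam theorem, due to Özaydin and to Volovikov (1996); see also Sarkaria (2000).

*Let $\Gamma\cong\mathbb Z_p^k$ with $p$ prime, and let $E$ be the join of $N$ copies of $\Gamma$, with the diagonal action. Let $V$ be a real representation of $\Gamma$ with no nonzero fixed vector and $\dim V\le N-1$. Then every continuous equivariant map $E\to V$ has a zero.*

Composing the encoders with $\gamma$, we regard the inputs as points of $\mathbb T$. Write $\chi(\gamma(t))=e(\theta(t))$, where $\theta:[0,1]\to\mathbb R$ is continuous and $\theta(1)-\theta(0)=q$.

Let $H=\mathbb Z_p^{k+1}$, let $\Gamma\subset H$ be the subgroup with coordinate sum zero, and put $N=p^{k+1}(m+1)$. A point $z\in E$ consists of cut points $0=t_1\le\dots\le t_{N+1}=1$ and labels $g_1,\dots,g_N\in\Gamma$. The label $g_j$ is ignored when $t_j=t_{j+1}$. An element $b\in\Gamma$ acts by adding $b$ to all labels.

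**Step 1: a family of inputs.** For $a\in H$, let $|a|$ be the integer sum of its coordinates, each represented in $\{0,\dots,p-1\}$. Since $|g_j+a|\equiv|a|\pmod p$, we have
$$
h_j(a):=\Big\lfloor\frac{|g_j+a|}{p}\Big\rfloor=\frac{|g_j+a|}{p}-\Big\{\frac{|a|}p\Big\}\in\{0,\dots,k\}, \tag{5}
$$
where the braces in the middle expression denote the fractional part. Define a multiset of $n$ inputs by its counting measure:
$$
\mu_{z,a}=(n-kN)\delta_0+\sum_{j=1}^N\Big[(k-h_j(a))\,\delta_{t_j}+h_j(a)\,\delta_{t_{j+1}}\Big].
$$
This does not depend on ignored labels, and $\mu_{b\cdot z,a}=\mu_{z,a+b}$ for $b\in\Gamma$.

On $\mathbb T$ we have $\sum_j(\delta_{t_{j+1}}-\delta_{t_j})=0$. The fractional part in (5) therefore cancels, leaving
$$
\mu_{z,a}=(n-kN)\delta_0+k\sum_j\delta_{t_j}+\frac1p\sum_j|g_j+a|\,(\delta_{t_{j+1}}-\delta_{t_j}). \tag{6}
$$
Thus $\mu_{z,a}$ is a sum of signed measures, each depending on at most one coordinate of $a$.

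**Step 2: an equivariant map.** Let $c(z)$ be the average of $\tau(\mu_{z,a})$ over $a\in H$. It is $\Gamma$-invariant. Let $\Phi_z:\mathbb T^k\to\mathbb R^m$ collect the encoders $\varphi_\ell(\,\cdot\,;c_1(z),\dots,c_{\ell-1}(z))$. Define
$$
F_z(a)=\int\Phi_z\,d\mu_{z,a}^{\otimes k},\qquad
R_z(a)=\frac1p\sum_j|g_j+a|\,\big(\theta(t_{j+1})-\theta(t_j)\big).
$$
These are continuous in the cut points for fixed labels, and do not depend on ignored labels. Hence they are continuous on $E$.

Let $\mathcal J$ be the span of the real functions on $H$ that ignore at least one coordinate. Expanding the $k$-fold product of (6) shows that every coordinate of $F_z$ lies in $\mathcal J$. So does $R_z$.

Let $\mathcal J_0\subset\mathcal J$ consist of the functions of mean zero, with $\Gamma$ acting by translation. The group $\Gamma$ projects onto any $k$ coordinates of $H$. Averaging a function in $\mathcal J$ over $\Gamma$ therefore gives a constant, so $\mathcal J_0$ has no nonzero fixed vector. Moreover,
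$$\dim\mathcal J_0^{\,m+1}\le(m+1)(p^{k+1}-1)\le N-1 .$$
Subtracting from $(F_z,R_z)$ its mean over $a$ defines a continuous equivariant map $E\to\mathcal J_0^{\,m+1}$. At a zero $z$ of this map, both $F_z$ and $R_z$ are constant on all of $H$.

**Step 3: the collision.** We claim that $\tau(\mu_{z,a})$ does not depend on $a$. Suppose this holds for the first $\ell-1$ pooled vectors. They then equal their averages $c_1(z),\dots,c_{\ell-1}(z)$. The $\ell$-th pooled vector is consequently the $\ell$-th block of $F_z(a)$, which is constant. The claim follows by induction.

By (5), the product of the phases over the multiset $\mu_{z,a}$ is
$$
e\Big((n-kN)\theta(0)+k\sum_j\theta(t_j)+R_z(a)-q\,\{|a|/p\}\Big).
$$
Only the last term depends on $a$. Taking $x=\mu_{z,0}$ and $y=\mu_{z,(1,0,\dots,0)}$ proves the lemma. ∎

### Proof of Lemma 2

We use Čech cohomology $\check H$ of compact pairs, with integer coefficients (Eilenberg and Steenrod, 1952). It is homotopy invariant and has exact sequences of triples. It takes decreasing intersections to direct limits, and relative homeomorphisms to isomorphisms. For pairs in $\mathbb R^d$, it vanishes in degrees above $d$.

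Every $K_l$ embeds in $\mathbb R^d$. Hence there is a largest $r$ such that $\check H^r(C,B)\ne0$ for some $l\ge1$ and some compact pair $B\subseteq C\subseteq K_l$. Fix such a pair and a nonzero class $\xi$.

By the direct limit property and Zorn's lemma, we may shrink $C$ so that $\xi$ remains nonzero, but restricts to zero on $(C',B)$ for every closed $C'$ with $B\subseteq C'\subsetneq C$. Choose $v\in C\setminus B$.

The set
$$
\{(x,x')\in\mathcal X^2:\ v+u(x)\in B+u(x')\}
$$
is compact and misses the diagonal. So there is $\varepsilon>0$ such that it contains no pair at distance less than $\varepsilon$.

**Claim.** *If $\alpha:[0,1]\to\mathcal X$ is a path of diameter less than $\varepsilon$, then*
$$
v+u(\alpha(0))-u(\alpha(1))\in C. \tag{7}
$$

Let $Y=K_{l+1}$, and consider the homotopy of embeddings $h_t:C\to Y$ given by $h_t(c)=c+u(\alpha(t))$. By the choice of $\varepsilon$, the point $h_0(v)$ lies in no $h_t(B)$. If (7) fails, it also lies outside $h_1(C)$. It then has an open neighborhood $U$ in $Y$ disjoint from the compact set $h_1(C)\cup\bigcup_th_t(B)$.

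Thus $h_t$ is a homotopy of maps of pairs $(C,B)\to(Y,Y\setminus U)$, and $h_1$ maps all of $C$ into $Y\setminus U$. Consequently,
$$
h_0^*=h_1^*=0:\ \check H^r(Y,Y\setminus U)\to\check H^r(C,B).
$$

Now put $C'=h_0^{-1}(Y\setminus U)$ and $Z=h_0(C)\cup(Y\setminus U)$. The map $h_0^*$ factors as
$$
\check H^r(Y,Y\setminus U)\to\check H^r(Z,Y\setminus U)\to\check H^r(C,C')\to\check H^r(C,B).
$$

- The first arrow is onto, because $\check H^{r+1}(Y,Z)=0$ by the maximality of $r$.
- The second is an isomorphism, because $h_0:(C,C')\to(Z,Y\setminus U)$ is a relative homeomorphism.
- The image of the third contains $\xi$, because $B\subseteq C'\subsetneq C$ and so $\xi$ vanishes on $(C',B)$.

Hence the nonzero class $\xi$ lies in the image of $h_0^*=0$. This contradiction proves the claim.

Finally, cover $\mathcal X$ by finitely many path-connected open sets of diameter less than $\varepsilon$. Since $\mathcal X$ is connected, there is $M$ such that $o$ can be joined to every $x$ by exactly $M$ consecutive paths of diameter less than $\varepsilon$, allowing constant paths. Summing (7) along them gives $Mv-u(x)\in K_{Ml}$ for every $x\in\mathcal X$. The lemma holds with $w=Mv$ and $Q=Ml$. ∎
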